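\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Example}[Theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Op}{\mathcal{O}_p}
\newcommand{\convW}{\xrightarrow{\;w\;}}

\title{Weak Limits for Entropic Optimal Transport\\ under Arbitrary Sampling Schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
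\maketitle

\begin{abstract}
We show that entropic optimal transport inherits the weak limits of its marginals, however these are estimated. Two probability measures on a Polish space are approximated by independent random measures. We assume only that the integral of each fixed bounded measurable function converges at a rate $\delta_n$. Then, for every bounded measurable cost, the plug-in transport cost, plan and conditional expectation are linear up to an error of order $\delta_n^2$. The assumption is necessary for the rate to be inherited for all costs. It involves no tightness of an empirical process, and no functional delta method can give the result. It covers strongly mixing and long memory series, Markov chain and sequential Monte Carlo, randomized quasi-Monte Carlo, the bootstrap and posterior distributions. We also treat arbitrary dependence between the two estimators. For continuous costs and fully supported measures, the expansion survives exactly when the Gibbs kernel factors through a Hilbert space. This includes all powers of the Euclidean distance on bounded sets, in any dimension. For general $s$-H\"older costs in dimension $d$, weak limits are inherited when $s>d/4$, while for $s<d/4$ even the rate can be lost.
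\end{abstract}

\section{Introduction}

Let $\Omega$ be a Polish space and $c\colon\Omega\times\Omega\to\R$ a bounded Borel function. The entropic optimal transport cost between $P,Q\in\mathcal P(\Omega)$ is
\[
S(P,Q)=\min_{\pi\in\Pi(P,Q)}\int c\,d\pi+\mathrm{KL}(\pi\mid P\otimes Q),
\]
where $\Pi(P,Q)$ is the set of couplings. We denote the minimizer by $\pi_{P,Q}$. The regularization parameter is set to one, as other values only rescale $c$. Since \citet{cuturi}, this problem has been the standard computable substitute for optimal transport. Inference mostly concerns three functionals of $(P,Q)$: for a bounded Borel function $\eta$ and a point $x_0\in\Omega$,
\begin{equation}\label{eq:functionals}
S(P,Q),\qquad T_\eta(P,Q)=\E_{\pi_{P,Q}}[\eta(X,Y)],\qquad
T_{\eta,x_0}(P,Q)=\E_{\pi_{P,Q}}[\eta(X,Y)\mid X=x_0].
\end{equation}

\citet{rs} found that these quantities are estimated at the parametric rate without any regularity of the cost. \citet{gh} proved central limit theorems for all three in the same generality. These results remove the assumptions on the cost, but they are tied to one source of data, namely two independent i.i.d.\ samples. In particular, the proof of the central limit theorems expands the error in $V$-statistics of growing order and computes their H\'ajek projections.

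The measures that enter Sinkhorn's algorithm often arise differently. They come from time series, Markov chain samplers, particle filters, space-filling designs or resampling. The available tool for such data is the functional delta method. It needs a regular cost, together with a functional limit theorem for the particular sampling scheme. We show that both can be dispensed with.

Let $P_n$ and $Q_n$ be \emph{arbitrary} random probability measures on $\Omega$, and let $0<\delta_n\to0$. Our only hypothesis on each of them concerns one function at a time:
\begin{equation}\label{eq:R}\tag{R}
\int f\,d(P_n-P)=\Op(\delta_n)\quad\text{and}\quad\int f\,d(Q_n-Q)=\Op(\delta_n)
\qquad\text{for each bounded Borel } f.
\end{equation}
Each functional $T$ in \eqref{eq:functionals} has a pair of bounded influence functions $(u,v)$. They are given explicitly in \eqref{eq:influence} and do not depend on the sampling scheme. Our first main result is the following.

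\begin{Theorem}\label{thm:main}
Let $c$ and $\eta$ be bounded and Borel measurable, and let $T$ be any functional in \eqref{eq:functionals}. If \eqref{eq:R} holds and $P_n$ is independent of $Q_n$ for each $n$, then
\begin{equation}\label{eq:expansion}
T(P_n,Q_n)-T(P,Q)=\int u\,d(P_n-P)+\int v\,d(Q_n-Q)+\Op(\delta_n^2).
\end{equation}
In particular, suppose that $\delta_n^{-1}\int f\,d(P_n-P)\convW\mathbb G(f)$ and $\delta_n^{-1}\int f\,d(Q_n-Q)\convW\mathbb H(f)$ for each bounded Borel $f$. Then, with independent summands,
\[
\delta_n^{-1}\big(T(P_n,Q_n)-T(P,Q)\big)\convW\mathbb G(u)+\mathbb H(v).
\]
\end{Theorem}

The rate need not be $n^{-1/2}$, the limits need not be Gaussian, and no moment bounds are assumed. The hypotheses on the marginals cannot be weakened, since $c(x,y)=f(x)$ gives $S(P,Q)=\int f\,dP$. Thus, for independent estimators, \emph{entropic optimal transport has a given rate, or a weak limit, for all bounded costs if and only if ordinary averages have it for all bounded functions.}

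Theorem \ref{thm:main} cannot come from a functional delta method, in any pair of normed spaces. Two tight sequences are jointly tight, so such a method gives the rate $\delta_n$ no matter how $P_n$ and $Q_n$ are coupled. Example \ref{ex:fail} exhibits two i.i.d.\ samples coupled so that $S(P_n,Q_n)$ is not even consistent.

This raises a second question: for which costs can independence be dropped as well? It matters for paired data, for two stretches of one time series, and for the term $S(P_n,P_n)$ in the Sinkhorn divergence. Call a kernel $h$ on $\Omega\times\Omega$ \emph{Hilbertian} if
\[
h(x,y)=\langle a(x),b(y)\rangle\qquad\text{for bounded Borel maps } a,b\colon\Omega\to\ell^2 .
\]

\begin{Theorem}\label{thm:dep}
Let $c$, $\eta$ and $T$ be as above. Assume \eqref{eq:R}, and nothing about the joint law of $(P_n,Q_n)$.
\begin{enumerate}
\item If $e^{-c}$ is Hilbertian, then \eqref{eq:expansion} holds. For $T=T_\eta$ we require $\eta$ to be Hilbertian too.
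\item Conversely, let $c$ be continuous and let $P,Q$ have full support. If $e^{-c}$ is not Hilbertian, then for every $\delta_n\to0$ there are $P_n,Q_n$ satisfying \eqref{eq:R} for which \eqref{eq:expansion} fails with $T=S$.
\item Let $\Omega=[0,1]^d$, $0<s<d/2$ and $c\in\cC^s(\Omega^2)$. Then \eqref{eq:expansion} holds with remainder $\Op(\delta_n^{4s/d})$. For $T=T_\eta$ we require $\eta\in\cC^s(\Omega^2)$ too.
\item The exponent $4s/d$ is optimal. Let $P=Q$ be uniform on $[0,1]^d$. There are $P_n$ and $Q_n$, each the empirical measure of $n$ pairwise independent uniform points, with the following property. For every positive $\rho_n=o(n^{-2s/d})$ there is $c\in\cC^s(\Omega^2)$ such that the influence functions of $S$ vanish, but $S(P_n,Q_n)-S(P,Q)$ is not $\Op(\rho_n)$.
\end{enumerate}
\end{Theorem}

In Assertion 4, \eqref{eq:R} holds with $\delta_n=n^{-1/2}$. Hence $s=d/4$ is the critical smoothness under arbitrary dependence. This is half of the smoothness that makes H\"older balls Donsker classes. Many costs used in practice escape this restriction altogether. Assertion 1 applies to $\|x-y\|^p$ for every $p>0$ on bounded subsets of a separable Hilbert space, and to powers of spherical and bounded tree distances (Lemma \ref{lem:hilbert}).

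The proofs have two parts. The first is a deterministic estimate of the remainder in \eqref{eq:expansion}, two-sided for the cost, by two explicit terms that measure the interaction of $P_n$ with $Q_n$. The second bounds these terms using \eqref{eq:R} alone. It rests on the factorization theory of Grothendieck, Nikishin and Maurey. Control in probability of each bounded scalar function forces a mean square bound for all bounded Hilbert-valued functions, on one event of large probability.

Throughout, the cost is bounded and the regularization is fixed. Our limit theorems concern finitely many test functions $\eta$ at a time.

\subsection{Summary of applications}

In Section \ref{sec:applications} we obtain, for every bounded measurable cost, central limit theorems under Ibragimov's mixing condition, for Markov chain Monte Carlo and for particle filters. We also obtain non-Gaussian limits under long memory, rates faster than $n^{-1/2}$ for scrambled nets, validity of the bootstrap, and a Bernstein--von Mises theorem. We then treat paired time series. Finally, for Hilbertian Gibbs kernels, we derive the null distribution of the Sinkhorn divergence under any sampling scheme that has scalar weak limits.

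\subsection{Related works}

For i.i.d.\ data, weak limits were obtained on finite spaces by \citet{klatt}, and for smooth costs by \citet{mena}, \citet{dbglw}, \citet{gln} and \citet{gkrsa,gkrsb}. The influence functions of the plan appear in \citet{hlp}. General regularizers are studied by \citet{gns}. The closest work is \citet{gh}, whose main theorem is the i.i.d.\ case of Theorem \ref{thm:main}. From that paper and from \citet{rs} we take the idea of working in the $L^2$-norm of the estimated measures. One half of inequality \eqref{eq:w} below is essentially the strong concavity bound of the latter paper.

The results for dependent data that we know of go through empirical processes. \citet{gkrsa} allow dependent observations for the quadratic cost. \citet{deb} give rates under $\beta$-mixing. \citet{amr} prove functional limits for continuous costs on locally compact spaces, under Donsker assumptions. They note that their method extends to dependent data whenever the joint empirical process converges weakly. Similar restrictions are familiar for $U$-statistics. Measurable kernels are handled under $\beta$-mixing \citep{yoshihara}, strong mixing is combined with continuity \citep{dw}, and even the law of large numbers can fail otherwise \citep{aaronson}.

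The qualitative form of the factorization in Section \ref{sec:proof} is classical \citep{nikishin,maurey}. See \citet{pisier} for Grothendieck's theorem and Schur multipliers, of which Hilbertian kernels are the Borel version, and \citet{kw} for multiple integrals against random measures. We prove the version we use, because we need constants that are uniform in $n$. Grothendieck's inequality was applied to strongly mixing sequences in Hilbert space by \citet{dp}. To our knowledge, these tools have not been used to derive weak limits in optimal transport.

\subsection{Notation}

We write $\mu(f)=\int f\,d\mu$, also for Hilbert-valued $f$, and $(u\oplus v)(x,y)=u(x)+v(y)$. The Banach space $L^\infty(\Omega)$ consists of the bounded Borel functions with the supremum norm; no null sets are discarded. The H\"older space $\cC^s$ consists of the functions whose derivatives of order $\lceil s\rceil-1$ are H\"older continuous of order $s-\lceil s\rceil+1$. For a Hilbertian kernel, $\gamma_2(h)$ is the infimum of $\sup\|a\|\,\sup\|b\|$ over its representations.

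A kernel $h\in L^\infty(\Omega^2)$ is \emph{doubly centered} if $Q(h(x,\cdot))=P(h(\cdot,y))=0$ for all $x,y$. We set
\[
G_n=P_n-P,\quad H_n=Q_n-Q,\quad (G_nh)(y)=G_n(h(\cdot,y)),\quad (H_nh)(x)=H_n(h(x,\cdot)).
\]
The symbol $\cK$ denotes a constant depending only on $\|c\|_\infty$ and $\|\eta\|_\infty$. The constants implicit in $\lesssim$ may depend on any fixed data.

\section{Preliminaries}\label{sec:prelim}

We first recall the structure of the optimizers.

\begin{Proposition}[{\citealp[Section 4]{nutz}}]\label{prop:structure}
For $c\in L^\infty(\Omega^2)$ and $P,Q\in\mathcal P(\Omega)$ there are $f_{P,Q},g_{P,Q}\in L^\infty(\Omega)$ such that $\xi_{P,Q}=\exp(f_{P,Q}\oplus g_{P,Q}-c)$ satisfies
\begin{equation}\label{eq:marg}
Q(\xi_{P,Q}(x,\cdot))=P(\xi_{P,Q}(\cdot,y))=1\qquad\text{for all }x,y\in\Omega .
\end{equation}
These equations determine $f_{P,Q}\oplus g_{P,Q}$. Moreover, $d\pi_{P,Q}=\xi_{P,Q}\,d(P\otimes Q)$ and $S(P,Q)=P(f_{P,Q})+Q(g_{P,Q})$.
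\end{Proposition}

Here the potentials are extended to all of $\Omega$ by \eqref{eq:marg}. The conditional expectation in \eqref{eq:functionals} means $Q(\eta(x_0,\cdot)\xi_{P,Q}(x_0,\cdot))$. All three functionals are measurable in $(P,Q)$, as limits along the Sinkhorn iteration. By \eqref{eq:marg}, each potential has oscillation at most $2\|c\|_\infty$. Hence $\log\xi_{P,Q}(x,\cdot)$ has oscillation at most $4\|c\|_\infty$, and
\begin{equation}\label{eq:M}
M^{-1}\le\xi_{P,Q}\le M,\qquad M=e^{4\|c\|_\infty}.
\end{equation}

From now on $\xi=\xi_{P,Q}$. Define the Markov operators
\[
\cA_Qv(x)=Q(\xi(x,\cdot)v),\qquad\cA_Pu(y)=P(\xi(\cdot,y)u).
\]
If $Q(v)=0$, then $\cA_Qv(x)=Q((\xi(x,\cdot)-M^{-1})v)$, and therefore
\begin{equation}\label{eq:contract}
P(\cA_Qv)=0,\qquad\|\cA_Qv\|_\infty\le(1-M^{-1})\|v\|_\infty .
\end{equation}
The same holds for $\cA_P$, and for Hilbert-valued functions.

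For $\eta\in L^\infty(\Omega^2)$ let $\eta_1(x)=Q((\eta\xi)(x,\cdot))$ and $\eta_2(y)=P((\eta\xi)(\cdot,y))$, and put
\[
u_\eta=\sum_{j\ge0}(\cA_Q\cA_P)^j(\eta_1-\cA_Q\eta_2),\qquad v_\eta=\eta_2-\cA_Pu_\eta,\qquad h_\eta=(\eta-u_\eta\oplus v_\eta)\,\xi .
\]
The function $\eta_1-\cA_Q\eta_2$ is $P$-centered. By \eqref{eq:contract} the series converges uniformly, and all three functions are bounded by $\cK$. They satisfy $u_\eta+\cA_Qv_\eta=\eta_1$ and $v_\eta+\cA_Pu_\eta=\eta_2$, which says that $h_\eta$ is doubly centered.

The influence functions in \eqref{eq:expansion} are
\begin{equation}\label{eq:influence}
(u,v)=\begin{cases}(f_{P,Q},g_{P,Q})&\text{for }T=S,\\ (u_\eta,v_\eta)&\text{for }T=T_\eta,\\ (u_{\tilde\eta},v_{\tilde\eta})&\text{for }T=T_{\eta,x_0},\end{cases}
\qquad
\tilde\eta(x,y)=\big(\eta(x_0,y)-T_{\eta,x_0}(P,Q)\big)\frac{\xi(x_0,y)}{\xi(x,y)} .
\end{equation}
For i.i.d.\ samples they give the asymptotic variances of \citet{gh}.

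We also need some standard facts on Hilbertian kernels. Proofs are included in Appendix \ref{app:prelim}.

\begin{Lemma}\label{lem:hilbert}
\begin{enumerate}
\item The norm $\gamma_2$ is countably subadditive and submultiplicative, and bounded Borel functions of one variable are Hilbertian. In particular, if $c$ is Hilbertian, then so is $e^{-c}$.
\item Every bounded continuous positive semidefinite kernel is Hilbertian. So is $\varrho^p$, for every $p>0$ and every bounded continuous metric $\varrho$ of negative type.
\item Let $k\in\cC^s([0,1]^{2d})$ with $0<s<d/2$. For every integer $J\ge0$ there is $k_J$ with $\|k-k_J\|_\infty\lesssim2^{-Js}$ and $\gamma_2(k_J)\lesssim2^{J(d/2-s)}$.
\end{enumerate}
\end{Lemma}

\section{Weak Limits}\label{sec:limits}

We study the remainder
\[
R_n(T)=T(P_n,Q_n)-T(P,Q)-G_n(u)-H_n(v)
\]
through two \emph{interaction terms}, defined for $h\in L^\infty(\Omega^2)$ by
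\[
\cB_n(h)=(G_n\otimes H_n)(h),\qquad\cN_n(h)=\Big(\|H_nh\|^2_{L^2(P_n)}+\|G_nh\|^2_{L^2(Q_n)}\Big)^{1/2}.
\]
The first is linear in $h$ and the second is a seminorm. Both are bounded in modulus by $4\|h\|_\infty$, and neither changes when a constant is added to $h$.

\subsection{The linearization error}

The following bounds hold for every realization of $(P_n,Q_n)$. They are proved in Section \ref{sec:proofs-limits}.

\begin{Theorem}\label{thm:det}
For all $P_n,Q_n\in\mathcal P(\Omega)$,
\begin{gather}
\cK^{-1}\cN_n(\xi)^2\le R_n(S)+\cB_n(\xi)\le\cK\,\cN_n(\xi)^2,\label{eq:det1}\\
|R_n(T_\eta)|\le|\cB_n(h_\eta)|+\cK\big(\cN_n(h_\eta)^2+\cN_n(\xi)^2\big),\label{eq:det2}\\
|R_n(T_{\eta,x_0})|\le\cK\big(|R_n(T_{\tilde\eta})|+\cN_n(\xi)^2+G_n(u_{\tilde\eta})^2+H_n(v_{\tilde\eta})^2+H_n(\xi(x_0,\cdot))^2\big).\label{eq:det3}
\end{gather}
\end{Theorem}

Nothing is lost in passing to the interaction terms. Let $h$ be doubly centered with $\|h\|_\infty\le1/2$, and let $S_\pm$ be the entropic cost for $c_\pm=-\log(1\pm h)$. The population potentials vanish and the densities are $1\pm h$. Hence \eqref{eq:det1} gives
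\begin{equation}\label{eq:pm}
\max\{R_n(S_+),R_n(S_-)\}\ge|\cB_n(h)|+\cK^{-1}\cN_n(h)^2 .
\end{equation}
Since $\xi-1$ is doubly centered, we obtain an exact description of the sampling schemes that linearize all costs.

\begin{Corollary}\label{cor:criterion}
For arbitrary random $P_n,Q_n$ and any $\rho_n>0$, the following are equivalent.
\begin{enumerate}
\item $R_n(S)=\Op(\rho_n)$ for every $c\in L^\infty(\Omega^2)$.
\item $|\cB_n(h)|+\cN_n(h)^2=\Op(\rho_n)$ for every doubly centered $h$.
\end{enumerate}
If they hold together with \eqref{eq:R}, then $R_n(T)=\Op(\rho_n)+\Op(\delta_n^2)$ for all three functionals. The same is true with $o_p(\rho_n)$ in place of $\Op(\rho_n)$.
\end{Corollary}

\subsection{Independent estimators}

We quantify the scalar errors by
\begin{align*}
\tau_n(t)&=\sup_{\|f\|_\infty\le1}\P(|G_n(f)|>t)+\sup_{\|f\|_\infty\le1}\P(|H_n(f)|>t),\\
\Delta_n^2&=\sup_{\|f\|_\infty\le1}\E[G_n(f)^2]+\sup_{\|f\|_\infty\le1}\E[H_n(f)^2].
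\end{align*}
The suprema are outside the probability and the expectation. The next result is the probabilistic core of the paper and is proved in Section \ref{sec:proof}.

\begin{Theorem}\label{thm:inter}
Let $P_n$ and $Q_n$ be independent and $\|h\|_\infty\le1$. For all $t,\lambda>0$,
\[
\P\big(\cN_n(h)>2^{10}t\big)\le16\tau_n(t),\qquad
\P\big(|\cB_n(h)|>2^{19}\lambda t^2\big)\le32\tau_n(t)+\lambda^{-2},
\]
and $\E[|\cB_n(h)|+\cN_n(h)^2]\le2^{23}\Delta_n^2$. Under \eqref{eq:R}, we have $|\cB_n(h)|+\cN_n(h)^2=\Op(\delta_n^2)$.
\end{Theorem}

Consequently, bounds on the bias and concentration inequalities are inherited too, uniformly in $\Omega$, $P$ and $Q$.

\begin{Corollary}\label{cor:finite}
Let $P_n$ and $Q_n$ be independent. For each $T$ in \eqref{eq:functionals} and all $t>0$,
\[
\E|R_n(T)|\le\cK\Delta_n^2,\qquad\P\big(|T(P_n,Q_n)-T(P,Q)|>\cK t\big)\le\cK\,\tau_n(t).
\]
\end{Corollary}

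\subsection{Dependent estimators}

For measurable costs, some restriction on the joint law is unavoidable.

\begin{Example}\label{ex:fail}
Let $\Omega=\R^{\mathbb N}$, let $P=Q$ be the standard Gaussian product measure, and let
\[
c(x,y)=\mathbf 1\Big\{\limsup_{N\to\infty}\Big|\frac1N\sum_{l\le N}x_ly_l\Big|>0\Big\}.
\]
Then $c=0$ almost everywhere for $P\otimes Q$, so $S(P,Q)=0$. Let $X_1,\dots,X_n$ be i.i.d.\ from $P$ with $n\ge3$, and put $Y_j=X_j-\frac2n\sum_iX_i$. This transformation is orthogonal, so $Y_1,\dots,Y_n$ are i.i.d.\ from $Q$. None of its entries vanishes, so $c(X_i,Y_j)=1$ almost surely for all $i,j$. The empirical measures therefore satisfy $S(P_n,Q_n)=1$.

The same happens if $Y_i=X_i$ and the coordinates of $(X_i)$ are independent stationary Gaussian AR(1) sequences with correlations $2^{-|k|}$. This process is strongly mixing at an exponential rate.
\end{Example}

For Hilbertian kernels the joint law plays no role. The following is also proved in Section \ref{sec:proof}.

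\begin{Proposition}\label{prop:hilb}
Assume \eqref{eq:R}. For every deterministic sequence with $\gamma_2(h_n)\le1$, we have $|\cB_n(h_n)|+\cN_n(h_n)^2=\Op(\delta_n^2)$.
\end{Proposition}

\subsection{Proofs for weak limits}\label{sec:proofs-limits}

\begin{proof}[Proof of Theorem \ref{thm:det}]
Write $\mu_n=P_n\otimes Q_n$ and $\hat\xi=\xi_{P_n,Q_n}$, and let $\|\cdot\|_n$ be the norm of $L^2(\mu_n)$. Put
\[
\phi=f_{P_n,Q_n}-f_{P,Q},\qquad\psi=g_{P_n,Q_n}-g_{P,Q},\qquad w=\phi\oplus\psi,
\]
with the constants chosen so that $Q_n(\psi)=0$. Then $\hat\xi=\xi e^w$, $|w|\le2\log M$ and $\|w\|_n^2=P_n(\phi^2)+Q_n(\psi^2)$. By \eqref{eq:marg},
\begin{equation}\label{eq:defect}
Q_n\big((\hat\xi-\xi)(x,\cdot)\big)=-(H_n\xi)(x),\qquad P_n\big((\hat\xi-\xi)(\cdot,y)\big)=-(G_n\xi)(y).
\end{equation}
Jensen's inequality gives $\cN_n(\xi)^2\le2\|\hat\xi-\xi\|_n^2\le2M^2\|w\|_n^2$. On the other hand, $(\hat\xi-\xi)w\ge M^{-1}w^2$ by \eqref{eq:M}. Thus
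\[
M^{-1}\|w\|_n^2\le\mu_n\big((\hat\xi-\xi)w\big)=-P_n(\phi\,H_n\xi)-Q_n(\psi\,G_n\xi)\le\cN_n(\xi)\|w\|_n .
\]
Together,
\begin{equation}\label{eq:w}
(\sqrt2M)^{-1}\cN_n(\xi)\le\|w\|_n\le M\cN_n(\xi).
\end{equation}

\emph{The cost.} By Proposition \ref{prop:structure}, $R_n(S)=P_n(\phi)+Q_n(\psi)=\mu_n(\hat\xi w)$. Also $\mu_n(\hat\xi)=1$ and $\mu_n(\xi)=1+\cB_n(\xi)$. Therefore
\begin{equation}\label{eq:E}
R_n(S)+\cB_n(\xi)=\cE_n:=\mu_n\big(\xi\,(we^w-e^w+1)\big).
\end{equation}
The integrand lies between $\cK^{-1}w^2$ and $\cK w^2$, so \eqref{eq:det1} follows from \eqref{eq:w}.

\emph{The plan.} Let $h=h_\eta$, so that $\eta=u_\eta\oplus v_\eta+h/\xi$. The integral of $u_\eta\oplus v_\eta$ against a coupling depends only on its marginals, and $(P\otimes Q)(h)=0$. Hence
\[
R_n(T_\eta)=\mu_n(he^w)=\mu_n(h)+\mu_n(hw)+\mu_n\big(h(e^w-1-w)\big).
\]
Since $h$ is doubly centered, $\mu_n(h)=\cB_n(h)$ and
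\[
|\mu_n(hw)|=|P_n(\phi\,H_nh)+Q_n(\psi\,G_nh)|\le\cN_n(h)\|w\|_n .
\]
The third term is at most $\cK\|w\|_n^2$ in modulus. Now \eqref{eq:w} gives \eqref{eq:det2}.

\emph{The conditional expectation.} The $Q_n$-density $\hat\xi(x_0,\cdot)$ is proportional to $\xi(x_0,\cdot)e^\psi$. Multiplying numerator and denominator by $P_n(e^\phi)$, we get
\[
T_{\eta,x_0}(P_n,Q_n)-T_{\eta,x_0}(P,Q)=\frac{T_{\tilde\eta}(P_n,Q_n)}{I},\qquad I=\int\xi(x_0,y)e^{w(x,y)}\,d\mu_n(x,y).
\]
Here $I\ge M^{-3}$ and $|I-1|\le|H_n(\xi(x_0,\cdot))|+\cK\|w\|_n$. Since $T_{\tilde\eta}(P,Q)=0$, the numerator equals $\ell+R_n(T_{\tilde\eta})$, where $\ell=G_n(u_{\tilde\eta})+H_n(v_{\tilde\eta})$. Thus
\[
R_n(T_{\eta,x_0})=\big(R_n(T_{\tilde\eta})+\ell\,(1-I)\big)/I,
\]
and \eqref{eq:det3} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} and Corollary \ref{cor:finite}]
Inserting Theorem \ref{thm:inter} into Theorem \ref{thm:det} gives \eqref{eq:expansion} and the bound on $\E|R_n(T)|$. The weak limit follows from Slutsky's lemma.

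For the tail bound, note that every squared quantity in Theorem \ref{thm:det} is bounded by $\cK$. The squares may therefore be replaced by absolute values. Moreover, $\cB_n(h)=G_n(H_nh)$ with $\|H_nh\|_\infty\le2\|h\|_\infty$. Conditioning on $Q_n$ gives $\P(|\cB_n(h)|>2\|h\|_\infty t)\le\tau_n(t)$. The first inequality of Theorem \ref{thm:inter} and a union bound complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dep}, Assertions 1 and 3]
Each of the kernels $\xi$, $h_\eta$ and $h_{\tilde\eta}$ is a finite sum of terms $p(x)q(y)k(x,y)$, with $p,q\in L^\infty(\Omega)$ and $k\in\{1,e^{-c},\eta e^{-c}\}$. The last choice of $k$ occurs only in $h_\eta$. Under the assumptions of Assertion 1, the relevant kernels are Hilbertian by Lemma \ref{lem:hilbert}. Proposition \ref{prop:hilb} and Theorem \ref{thm:det} give the claim.

For Assertion 3, let $h$ be one of these kernels and approximate each $k$ as in Lemma \ref{lem:hilbert}. By Proposition \ref{prop:hilb}, for any deterministic $J=J(n)$,
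\[
\cB_n(h)=\Op\big(2^{-Js}+\delta_n^2\,2^{J(d/2-s)}\big),\qquad\cN_n(h)=\Op\big(2^{-Js}+\delta_n2^{J(d/2-s)}\big).
\]
Take $2^{Jd/2}$ of order $\delta_n^{-2}$ in the first bound and of order $\delta_n^{-1}$ in the second. This gives $|\cB_n(h)|+\cN_n(h)^2=\Op(\delta_n^{4s/d})$, and Theorem \ref{thm:det} applies.
\end{proof}

The constructions for Assertions 2 and 4 are given in Appendix \ref{app:limits}.

\section{Applications}\label{sec:applications}

In this section $c$ and $\eta$ are bounded and measurable, and $T$ is any functional in \eqref{eq:functionals}.

\subsection{Time series and Monte Carlo methods}

A stationary sequence with summable strong mixing coefficients $\alpha_k$ satisfies the central limit theorem for every bounded function \citep{ibragimov}. The variance of the sample mean of such a function $f$ is $\lesssim\|f\|_\infty^2/n$. Theorem \ref{thm:main} and Corollary \ref{cor:finite} give the following.

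\begin{Corollary}\label{cor:alpha}
Let $(X_i)$ and $(Y_j)$ be independent stationary sequences with marginals $P$ and $Q$, each with $\sum_k\alpha_k<\infty$. Let $P_n$ and $Q_m$ be their empirical measures. If $n,m\to\infty$ and $m/(n+m)\to\lambda\in[0,1]$, then
\[
\sqrt{\frac{nm}{n+m}}\big(T(P_n,Q_m)-T(P,Q)\big)
\]
converges weakly to a centered normal law with variance
\[
\lambda\sum_{k\in\mathbb Z}\mathrm{Cov}(u(X_0),u(X_k))+(1-\lambda)\sum_{k\in\mathbb Z}\mathrm{Cov}(v(Y_0),v(Y_k)).
\]
The bias of $T(P_n,Q_m)$ is $O(1/n+1/m)$.
\end{Corollary}

Any other scalar limit theorem can be used in the same way, and the two marginals may be sampled by different methods.
\begin{enumerate}
\item \emph{Markov chain Monte Carlo.} A Harris chain that is ergodic of degree two satisfies the central limit theorem for all bounded functions, from any initial distribution \citep{tierney}. This includes geometrically ergodic chains. Two independent runs therefore give a Gaussian limit for $T$ at rate $n^{-1/2}$.
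\item \emph{Particle filters.} The same conclusion holds for independent particle approximations of Feynman--Kac measures at a fixed time, with multinomial resampling and potentials bounded above and away from zero \citep[Chapter 9]{delmoral}.
\item \emph{Long memory.} Let $X_i=\Psi(Z_i)$, where $\Psi\colon\R\to\Omega$ is even and Borel. Let $(Z_i)$ be stationary standard Gaussian with covariances asymptotic to $k^{-\theta}$, $0<\theta<1/2$. For bounded $f$, the variable $n^\theta G_n(f)$ converges to a fixed multiple of $\E[f(X_0)(Z_0^2-1)]$ times a Rosenblatt variable \citep{taqqu}. With two independent series of this type, the error of $T$ multiplied by $n^\theta$ converges to a linear combination of two independent Rosenblatt variables.
\item \emph{Randomized quasi-Monte Carlo.} Along $n=2^l$, scrambled Sobol' points integrate each square integrable function on $[0,1]^d$ without bias and with variance $o(1/n)$ \citep{owen}. Let $P,Q$ be Borel images of the uniform law, and use two independent scramblings. Then $T(P_n,Q_n)-T(P,Q)=o_p(n^{-1/2})$, even for discontinuous costs.
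\end{enumerate}

\subsection{Bootstrap and posterior distributions}

Confidence intervals do not require estimating $u$ and $v$. Let $P_n^*,Q_n^*$ be further random measures, thought of as resampled versions of $P_n,Q_n$.

\begin{Corollary}\label{cor:boot}
Let $P_n$ be independent of $Q_n$, and $P_n^*$ of $Q_n^*$. Suppose that for all $f,g\in L^\infty(\Omega)$ the variable $\delta_n^{-1}[G_n(f)+H_n(g)]$ has a weak limit $L_{f,g}$. Suppose also that the conditional law of $\delta_n^{-1}[(P_n^*-P_n)(f)+(Q_n^*-Q_n)(g)]$ given the data converges weakly to $L_{f,g}$ in probability. Then $\delta_n^{-1}(T(P_n,Q_n)-T(P,Q))\convW L_{u,v}$, and the conditional law of
\[
\delta_n^{-1}\big(T(P_n^*,Q_n^*)-T(P_n,Q_n)\big)
\]
converges weakly to $L_{u,v}$ in probability.
\end{Corollary}

\begin{proof}
Both pairs satisfy \eqref{eq:R} unconditionally, with the same center $(P,Q)$. Apply \eqref{eq:expansion} to each and subtract. The remainder is $o_p(\delta_n)$, so it is conditionally negligible by Markov's inequality.
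\end{proof}

This covers Efron's bootstrap, and the block bootstrap in the setting of Corollary \ref{cor:alpha} \citep{radulovic}. It also covers draws from Dirichlet process posteriors \citep{james}, for which it is a Bernstein--von Mises theorem.

\subsection{Paired time series and colocalization}

By Example \ref{ex:fail}, strong mixing of a paired series is not enough for measurable costs. Absolute regularity is enough. The proof, in Appendix \ref{app:appl}, checks the criterion of Corollary \ref{cor:criterion}.

\begin{Corollary}\label{cor:beta}
Let $(X_i,Y_i)$ be stationary, with marginals $P$ and $Q$ and summable $\beta$-mixing coefficients. Put $W_i=u(X_i)+v(Y_i)$. For the empirical measures, $\sqrt n\,(T(P_n,Q_n)-T(P,Q))$ is asymptotically centered normal with variance $\sum_{k\in\mathbb Z}\mathrm{Cov}(W_0,W_k)$.
\end{Corollary}

The choice $\eta=\mathbf 1\{c\le t\}$ gives the limit of the colocalization curve of \citet{klatt} at a threshold $t$, when the two channels are dependent.

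\subsection{Sinkhorn divergence}

For symmetric $c$, the Sinkhorn divergence is
\[
D(P,Q)=S(P,Q)-\tfrac12S(P,P)-\tfrac12S(Q,Q).
\]
It is used for testing when $e^{-c}$ is continuous and positive definite \citep{feydy}, and then $e^{-c}$ is Hilbertian. If $P=Q$, then $\xi$ is symmetric and $\cA:=\cA_P=\cA_Q$. In that case set
\[
\xi_j(\cdot,y)=\cA^{j-1}\xi(\cdot,y),\qquad\kappa=\sum_{j\ge0}(\xi_{2j+1}-1).
\]

\begin{Theorem}\label{thm:div}
Let $c$ be symmetric and $e^{-c}$ Hilbertian. Assume \eqref{eq:R}, with arbitrary dependence between $P_n$ and $Q_n$. Then
\[
D(P_n,Q_n)-D(P,Q)=G_n(f_{P,Q}-f_{P,P})+H_n(g_{P,Q}-g_{Q,Q})+\Op(\delta_n^2).
\]
If $P=Q$, then $\kappa$ has a Hilbertian representation $\kappa(x,y)=\sum_ia_i(x)b_i(y)$, and
\begin{equation}\label{eq:null}
D(P_n,Q_n)=\tfrac12(P_n-Q_n)^{\otimes2}(\kappa)+\Op(\delta_n^3).
\end{equation}
Suppose in addition that $\delta_n^{-1}(P_n-Q_n)(f)$ converges weakly for each $f\in L^\infty(\Omega)$, and let $\D$ be the process of finite-dimensional limits. Then
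\[
\delta_n^{-2}D(P_n,Q_n)\convW\tfrac12\sum_i\D(a_i)\,\D(b_i).
\]
\end{Theorem}

The proof is in Appendix \ref{app:appl}. For smooth costs and i.i.d.\ samples the null limit is due to \citet{gln} and \citet{gkrsb}. The quadratic form in \eqref{eq:null} is the metric tensor of \citet{lavenant}.

\section{Proof of the Bounds on the Interaction Terms}\label{sec:proof}

We now prove Theorem \ref{thm:inter} and Proposition \ref{prop:hilb}. The difficulty is visible in the identity $\cB_n(h)=G_n(H_nh)$. The random function $H_nh$ is of order $\delta_n$ at each fixed point, but its supremum need not be small. Yet \eqref{eq:R} controls $G_n$ only in terms of the supremum norm. The proof has four steps.
\begin{enumerate}
\item We make \eqref{eq:R} uniform over the unit ball of $L^\infty(\Omega)$.
\item We detect the norm of a Hilbert-valued integral by a single random bounded function.
\item We find one event on which all Hilbert-valued integrals are bounded in mean square.
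\item We regard $H_nh$ as a Hilbert-valued function and apply this bound twice.
\end{enumerate}
Below, a random signed measure is a difference of two random finite measures whose masses are bounded by a constant.

\subsection*{Step 1 - Uniform boundedness}

\begin{Lemma}\label{lem:baire}
Let $L_n$ be random continuous linear functionals on a Banach space $V$, with $L_n(f)=\Op(1)$ for each $f\in V$. Then $\sup_n\sup_{\|f\|\le1}\P(|L_n(f)|>t)\to0$ as $t\to\infty$.
\end{Lemma}

\begin{proof}
Fix $\gamma>0$. The sets $\{f:\sup_n\P(|L_n(f)|>k)\le\gamma\}$, $k\in\mathbb N$, cover $V$, and they are closed by Fatou's lemma. By Baire's theorem one of them contains a closed ball of some radius $r>0$. Taking differences gives $\P(|L_n(f)|>2k/r)\le2\gamma$ for all $n$ and all $\|f\|\le1$.
\end{proof}

In particular, \eqref{eq:R} implies
\begin{equation}\label{eq:unif}
\lim_{t\to\infty}\sup_n\tau_n(t\delta_n)=0 .
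\end{equation}

\subsection*{Step 2 - From scalar to Hilbert-valued functions}

\begin{Lemma}\label{lem:random}
Let $\Phi\colon\Omega\to\R^N$ be Borel with $\|\Phi\|\le1$. There is a jointly measurable random function $F\colon\Omega\to[-1,1]$ such that every deterministic finite signed measure $G$ satisfies
\[
\P\big(|G(F)|\ge2^{-9}\|G(\Phi)\|\big)\ge\tfrac1{16}.
\]
\end{Lemma}

\begin{proof}
We construct Borel maps $\Phi_k$ into finite-dimensional Euclidean spaces with $\|\Phi_k\|\le32^{-k}$, starting from $\Phi_0=\Phi$. Given $\Phi_k$, let $\varepsilon_k$ be a vector of fresh independent uniform signs in an orthonormal basis of its target space. Split
\[
\langle\varepsilon_k,\Phi_k(x)\rangle=F_k(x)+F_k'(x),
\]
where $F_k(x)$ equals the left side if its modulus is at most $64\cdot32^{-k}$, and is zero otherwise. Let $\Phi_{k+1}(x)$ be the random variable $F_k'(x)$, viewed as an element of the finite-dimensional space $L^2(\sigma(\varepsilon_k))$. Since $\E\langle\varepsilon_k,a\rangle^4\le3\|a\|^4$,
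\[
\|\Phi_{k+1}(x)\|^2\le\frac{3\cdot32^{-4k}}{64^2\cdot32^{-2k}}\le32^{-2(k+1)} .
\]
Define $F=2^{-7}\sum_{k\ge0}16^kF_k$, so that $|F|\le1$.

Fix $G$, put $z_k=\|G(\Phi_k)\|$, and assume $z_0>0$. The sequence $16^kz_k$ tends to zero, so it attains its maximum at some $k$. For this $k$,
\[
16^kz_k\ge z_0,\qquad z_{k+1}\le z_k/16 .
\]
By the Paley--Zygmund inequality, $|\langle\varepsilon_k,G(\Phi_k)\rangle|\ge z_k/2$ with probability at least $3/16$. Since $\E[G(F_k')^2]=z_{k+1}^2$, the event $|G(F_k')|>z_k/4$ has probability at most $1/16$. Hence $16^k|G(F_k)|\ge z_0/4$ with probability at least $1/8$.

Each $F_j$ is an odd function of $\varepsilon_j$. Thus $\sum_{j\ne k}16^jG(F_j)$ is symmetric and independent of $G(F_k)$. With conditional probability at least $1/2$, adding it does not decrease the modulus. This proves the claim.
\end{proof}

\subsection*{Step 3 - A common event of large probability}

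Let $\mathcal U$ be the set of Borel maps from $\Omega$ to the unit ball of $\ell^2$.

\begin{Proposition}\label{prop:factor}
Let $G$ be a random signed measure, $t>0$ and $\gamma=\sup_{\|f\|_\infty\le1}\P(|G(f)|>t)$.
\begin{enumerate}
\item For every $\Phi\in\mathcal U$,
\[
\P(\|G(\Phi)\|>2^9t)\le16\gamma,\qquad\E\|G(\Phi)\|^2\le2^{22}\sup_{\|f\|_\infty\le1}\E[G(f)^2].
\]
\item There is an event $E\in\sigma(G)$ with $\P(E^c)\le32\gamma$ such that $\E[\mathbf 1_E\|G(\Phi)\|^2]\le2^{19}t^2$ for all $\Phi\in\mathcal U$.
\end{enumerate}
\end{Proposition}

\begin{proof}
Suppose first that $\Phi$ has finitely many nonzero coordinates. Take $F$ from Lemma \ref{lem:random}, independent of $G$. Conditioning on $G$ gives
\[
\P(|G(F)|>t)\ge\tfrac1{16}\P(\|G(\Phi)\|>2^9t),\qquad\E[G(F)^2]\ge2^{-22}\,\E\|G(\Phi)\|^2 .
\]
Conditioning on $F$ bounds the left sides by the scalar suprema. Monotone convergence extends Assertion 1 to all of $\mathcal U$.

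The set $\mathcal Z=\{\|G(\Phi)\|^2:\Phi\in\mathcal U\}$ consists of bounded random variables. It is convex, because $(\sqrt\lambda\,\Phi,\sqrt{1-\lambda}\,\Phi')$ takes values in the unit ball of $\ell^2\times\ell^2\cong\ell^2$. Let $\mathcal W$ be the set of $\sigma(G)$-measurable $W$ with $0\le W\le1$ and $\E W\ge1-16\gamma$. It is convex and weakly compact in $L^2$.

For each $Z\in\mathcal Z$, Assertion 1 shows that $\mathbf 1\{Z\le2^{18}t^2\}\in\mathcal W$. By the minimax theorem,
\[
\min_{W\in\mathcal W}\sup_{Z\in\mathcal Z}\E[WZ]=\sup_{Z\in\mathcal Z}\min_{W\in\mathcal W}\E[WZ]\le2^{18}t^2 .
\]
Take $E=\{W\ge1/2\}$ for a minimizer $W$. Then $\mathbf 1_E\le2W$ and $\P(E^c)\le2\E[1-W]\le32\gamma$.
\end{proof}

With \eqref{eq:unif}, Assertion 1 shows that under \eqref{eq:R}
\begin{equation}\label{eq:lift}
\|G_n(\Phi_n)\|+\|H_n(\Phi_n)\|=\Op(\delta_n)\qquad\text{for every deterministic sequence }\Phi_n\in\mathcal U .
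\end{equation}

\subsection*{Step 4 - The interaction terms}

\begin{proof}[Proof of Proposition \ref{prop:hilb}]
Write $h_n(x,y)=\langle a_n(x),b_n(y)\rangle$ with $\|a_n\|,\|b_n\|\le2$. Then
\[
\cB_n(h_n)=\langle G_n(a_n),H_n(b_n)\rangle,\qquad|H_nh_n|\le2\|H_n(b_n)\|,\qquad|G_nh_n|\le2\|G_n(a_n)\| .
\]
The claim follows from \eqref{eq:lift}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:inter}]
The Hilbert spaces below are separable, because the underlying $\sigma$-fields are countably generated. The maps into them are weakly measurable by Fubini's theorem, hence Borel.

Condition on $P_n$. The map $y\mapsto h(\cdot,y)$ takes values in the unit ball of $L^2(P_n)$, and its $H_n$-integral is $H_nh$. By independence, Assertion 1 of Proposition \ref{prop:factor} applies to $\|H_nh\|_{L^2(P_n)}$. The same holds for $\|G_nh\|_{L^2(Q_n)}$. This gives the tail bound for $\cN_n(h)$, and $\E[\cN_n(h)^2]\le2^{22}\Delta_n^2$.

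Next let $E\in\sigma(P_n)$ and $E'\in\sigma(Q_n)$ be the events of Proposition \ref{prop:factor} for $G_n$ and $H_n$. Define a \emph{deterministic} map into the Hilbert space $L^2(\sigma(Q_n))$ by
\[
\Phi(x)=\mathbf 1_{E'}\,H_n(h(x,\cdot)).
\]
By the choice of $E'$, we have $\|\Phi(x)\|^2\le2^{19}t^2$ for every $x$. For a fixed signed measure $G$, the vector $G(\Phi)$ is the random variable $\mathbf 1_{E'}(G\otimes H_n)(h)$. Independence and the choice of $E$ therefore give
\[
\E\big[\mathbf 1_E\mathbf 1_{E'}\cB_n(h)^2\big]=\E\big[\mathbf 1_E\|G_n(\Phi)\|^2\big]\le2^{38}t^4 .
\]
As $\P((E\cap E')^c)\le32\tau_n(t)$, Chebyshev's inequality gives the tail bound for $\cB_n(h)$. The same computation without the events, using the mean square bound of Assertion 1, gives $\E[\cB_n(h)^2]\le2^{44}\Delta_n^4$.

Finally, replace $t$ by $t\delta_n$ in the two tail bounds and use \eqref{eq:unif}. This proves the last claim.
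\end{proof}

\appendix

\section{Omitted proofs of Section \ref{sec:prelim}}\label{app:prelim}

\begin{proof}[Proof of Lemma \ref{lem:hilbert}]
For Assertion 1, rescale each representation so that $\sup\|a\|=\sup\|b\|$. Direct sums give countable subadditivity, and tensor products give submultiplicativity. Functions of one variable have one-dimensional representations. The exponential series gives $\gamma_2(e^{-c})\le e^{\gamma_2(c)}$.

For Assertion 2, a bounded continuous positive semidefinite kernel has a bounded continuous feature map, whose range is separable. If $\varrho$ has negative type and $0<q\le1$, then $\varrho^q(x,y)=\|\Psi(x)-\Psi(y)\|^2$ for a Hilbert-valued map $\Psi$ \citep{schoenberg}. This map is bounded and continuous. Expanding the square shows that $\varrho^q$ is Hilbertian. Every $\varrho^p$ is an integer power of such a kernel.

For Assertion 3, let $V_j$ be the space of functions on $[0,1]^d$ that are polynomials of degree less than $s$ on each dyadic cube of side $2^{-j}$. Let $k_j(x,\cdot)$ be the $L^2$-projection of $k(x,\cdot)$ onto $V_j$, and put $k_{-1}=0$. These projections act cube by cube and are bounded in the supremum norm, uniformly in $j$. Taylor's theorem gives $\|k-k_j\|_\infty\lesssim2^{-js}$.

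Evaluation at $y$ is represented on $V_j\subset L^2$ by a vector $e_j(y)$ of norm $\lesssim2^{jd/2}$. Since
\[
(k_j-k_{j-1})(x,y)=\big\langle(k_j-k_{j-1})(x,\cdot),e_j(y)\big\rangle,
\]
we get $\gamma_2(k_j-k_{j-1})\lesssim2^{j(d/2-s)}$. Now sum over $j\le J$.
\end{proof}

\section{Omitted proofs of Section \ref{sec:limits}}\label{app:limits}

\begin{proof}[Proof of Theorem \ref{thm:dep}, Assertion 2]
By dominated convergence the potentials are continuous. Hence $\xi-1$ is continuous, and by Lemma \ref{lem:hilbert} it is not Hilbertian.

\emph{Step 1 - Reduction to matrices.} We claim that $\gamma_2$ is unbounded on the finite submatrices of $\xi-1$. Suppose not. By Tychonoff's theorem there is then a bounded positive semidefinite kernel on the disjoint union of two copies of $\Omega$ whose off-diagonal block is $\xi-1$. So $\xi(x,y)-1=\langle a(x),b(y)\rangle$ for bounded maps into some Hilbert space.

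Project $a$ onto the closed span of $b(\Omega)$. This makes $a$ weakly continuous, so the closed span of $a(\Omega)$ is separable. Projecting $b$ onto that span makes $b$ weakly continuous too. Both maps are now Borel, which contradicts the assumption.

\emph{Step 2 - Construction of the estimators.} For a real square matrix $\Xi$, the norm $\gamma_2(\Xi)$ equals the maximal trace norm of $(\sqrt{p_iq_j}\,\Xi_{ij})$ over probability vectors $p,q$ \citep[Theorem 9]{lss}. Fix $k\in\mathbb N$. By Step 1, continuity and full support, there are $p,q$ and normalized restrictions $P^i,Q^j$ of $P,Q$ to small balls such that the square matrix
\[
B_{ij}=\sqrt{p_iq_j}\,(P^i\otimes Q^j)(\xi-1)
\]
has trace norm greater than $k$. Its Frobenius norm is at most $M$. Choose an orthogonal matrix $O$ with $\operatorname{tr}(BO)>k$, let $Z$ be a standard Gaussian vector, and set
\[
G^{(k)}=\sum_i\sqrt{p_i}\,Z_i\,(P^i-P),\qquad H^{(k)}=-\sum_j\sqrt{q_j}\,(OZ)_j\,(Q^j-Q).
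\]
For $\|f\|_\infty\le1$, both $G^{(k)}(f)$ and $H^{(k)}(f)$ have second moment at most $4$. By \eqref{eq:marg},
\[
-(G^{(k)}\otimes H^{(k)})(\xi)=Z^{\top}BOZ .
\]
This variable has mean greater than $k$ and variance at most $2M^2$.

The measures $G^{(k)}$ and $H^{(k)}$ have total mass zero. Their densities with respect to $P$ and $Q$ are bounded by finite random variables. If $k_n\to\infty$ slowly enough, then $P+\delta_nG^{(k_n)}$ and $Q+\delta_nH^{(k_n)}$ are probability measures with probability tending to one. Let $(P_n,Q_n)$ be this pair on that event, and $(P,Q)$ otherwise. Then \eqref{eq:R} holds. By \eqref{eq:det1}, $\delta_n^{-2}R_n(S)\ge-\delta_n^{-2}\cB_n(\xi)$, which tends to infinity in probability.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dep}, Assertion 4]
It suffices to construct the samples for $n=2^{ld}$, $l\in\mathbb N$, and to take them i.i.d.\ for other $n$. We use the classical fact that the points of a random line over a finite field are pairwise independent \citep{joffe}. The two samples will lie on parallel lines.

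\emph{Step 1 - The kernel.} Let $\mathbb F$ be the field with $n$ elements and $\chi\colon\mathbb F\to\{\pm1\}$ a nontrivial additive character. For $a,b\in\mathbb F^2$ put $[a,b]=a_1b_2-a_2b_1$. Label the $n^2$ dyadic cubes of side $n^{-2/d}$ by $\mathbb F^2$.

Fix a smooth $\theta\ne0$ supported in the open unit cube, odd under $x_1\mapsto1-x_1$, and nonnegative where $x_1>1/2$. Let $\theta_a$ be its rescaled copy on the cube $a$. Each cube thus has a half $+1$ on which $\theta_a\ge0$, and a half $-1$ on which $\theta_a\le0$. The kernel
\[
h_n(x,y)=\sum_{a,b\in\mathbb F^2}\chi([a,b])\,\theta_a(x)\theta_b(y)
\]
is doubly centered. Its terms have disjoint supports, so $\|h_n\|_{\cC^s}\lesssim n^{2s/d}$.

\emph{Step 2 - The samples.} Let $A,B,C$ be uniform on $\mathbb F^2$ and $\zeta$ a uniform sign, all independent. For $i,j\in\mathbb F$ put
\[
a_i=A+iB,\quad b_j=C+jB,\quad\sigma_i=\zeta\chi(i[B,C]),\quad\sigma'_j=\zeta\chi([A,C]+j[A,B]).
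\]
On $\{B=0\}$, replace all $\sigma_i,\sigma_j'$ by independent uniform signs. Given these variables, draw independently $X_i$ uniformly from the half $\sigma_i$ of the cube $a_i$, and $Y_j$ uniformly from the half $\sigma_j'$ of the cube $b_j$.

For $i\ne i'$, the pair $(a_i,a_{i'})$ is a bijective function of $(A,B)$, hence uniform. Given $(A,B)$ with $B\ne0$, the variable $[B,C]$ is uniform on $\mathbb F$. So $\sigma_i\sigma_{i'}=\chi((i-i')[B,C])$ is a uniform sign independent of $\zeta$, and $(\sigma_i,\sigma_{i'})$ is uniform. The same is true on $\{B=0\}$ by construction. Hence the $X_i$ are pairwise independent and uniform. Conditioning on $(C,B)$ gives the same for the $Y_j$.

We have $[a_i,b_j]=[A,C]+j[A,B]+i[B,C]$. On $\{B\ne0\}$ it follows that $\chi([a_i,b_j])=\sigma_i\sigma_j'$, and so
\[
\cB_n(h_n)=\Big(\frac1n\sum_i|\theta_{a_i}(X_i)|\Big)\Big(\frac1n\sum_j|\theta_{b_j}(Y_j)|\Big).
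\]
Conditionally, the summands are i.i.d.\ with mean $\|\theta\|_{L^1}$. Therefore $\cB_n(h_n)\to\|\theta\|_{L^1}^2>0$ in probability along $n=2^{ld}$.

\emph{Step 3 - A single cost.} Let $V$ be the Banach space of doubly centered kernels in $\cC^s$. Suppose that $\cB_n(h)=\Op(\rho_n)$ for each $h\in V$. Lemma \ref{lem:baire} would then give $\cB_n(h_n)=\Op(\rho_nn^{2s/d})=o_p(1)$, contradicting Step 2. So there is $h\in V$ with $\|h\|_\infty\le1/2$ for which $\cB_n(h)$ is not $\Op(\rho_n)$. By \eqref{eq:pm}, one of the two costs $-\log(1\pm h)\in\cC^s$ has the required property.
\end{proof}

\section{Omitted proofs of Section \ref{sec:applications}}\label{app:appl}

\begin{proof}[Proof of Corollary \ref{cor:beta}]
We use the decoupling argument of \citet{yoshihara}. Put $\beta_0=1$, and let $h$ be doubly centered with $\|h\|_\infty\le1$. Consider a product of factors $h(X_i,Y_j)$. Suppose that its smallest or largest index occurs only once and is at distance $r\ge1$ from the others. Replacing that observation by an independent copy makes the expectation zero, and changes it by at most $2\beta_r$.

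In
\[
\E[\cB_n(h)^2]=n^{-4}\sum_{i,j,k,l}\E[h(X_i,Y_j)h(X_k,Y_l)],
\]
sort the four indices and let $r$ be the larger of the two outer gaps. There are $\lesssim(r+1)n^2$ quadruples for each $r$. By Kronecker's lemma,
\[
\E[\cB_n(h)^2]\lesssim n^{-2}\sum_{r<n}(r+1)\beta_r=o(1/n).
\]
In
\[
\E\|H_nh\|_{L^2(P_n)}^2=n^{-3}\sum_{i,j,l}\E[h(X_i,Y_j)h(X_i,Y_l)],
\]
one of $j,l$ is an extreme index. Let $r$ be its distance from the other two. There are $\lesssim n^2$ triples for each $r$, so the expectation is $O(1/n)$. By symmetry, $\E[\cN_n(h)^2]=O(1/n)$.

Corollary \ref{cor:criterion} now gives $R_n(T)=o_p(n^{-1/2})$, and Ibragimov's theorem applies to the bounded sequence $(W_i)$.
\end{proof}

For the null limit we need a consequence of Proposition \ref{prop:factor}. Its proof is a gliding hump argument, as in the Vitali--Hahn--Saks theorem.

\begin{Lemma}\label{lem:hump}
Let $\D_n$ be random signed measures such that $\D_n(f)$ converges weakly for each $f\in L^\infty(\Omega)$. Then $\D_n(\Phi)$ converges weakly in $\ell^2$ for each $\Phi\in\mathcal U$.
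\end{Lemma}

\begin{proof}
The finite-dimensional distributions converge by the Cram\'er--Wold device. By Lemma \ref{lem:baire} and Proposition \ref{prop:factor}, the family
\begin{equation}\label{eq:family}
\{\|\D_n(\Phi)\|:n\ge1,\ \Phi\in\mathcal U\}\quad\text{is tight.}
\end{equation}
Write $|Z|_0=\E\min(|Z|,1)$, which is subadditive. We claim that for Borel sets $A_k\downarrow\emptyset$,
\begin{equation}\label{eq:vhs}
\lim_{k\to\infty}\,\sup_n\sup_{|f|\le\mathbf 1_{A_k}}|\D_n(f)|_0=0 .
\end{equation}

Suppose that the limit exceeds $5\epsilon>0$. For fixed $n$, the total variation $V_{n,k}$ of $\D_n$ on $A_k$ tends to zero as $k\to\infty$. Starting from $n_0=k_0=0$, choose $k_j>k_{j-1}$ with $|V_{n,k_j}|_0\le\epsilon/j$ for all $n\le n_{j-1}$. Then choose $n_j$ and $|\tilde f_j|\le\mathbf 1_{A_{k_j}}$ with $|\D_{n_j}(\tilde f_j)|_0>5\epsilon$. Necessarily $n_j>n_{j-1}$. The functions $f_j=\tilde f_j\mathbf 1_{\Omega\setminus A_{k_{j+1}}}$ have disjoint supports, and $|\D_{n_j}(f_j)|_0>4\epsilon$.

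Let $(Z_j)$ be the finite-dimensional limit of $(\D_n(f_j))_j$. Since $(f_j)_j\in\mathcal U$, \eqref{eq:family} gives $\sum_jZ_j^2<\infty$ almost surely. Hence $|Z_j|_0\to0$. After passing to a subsequence, we may assume that $|\D_{n_j}(f_i)|_0\le\epsilon2^{-i}$ for $1\le i<j$.

Put $f=\sum_{i\text{ even}}f_i$. The terms with $i>j$ contribute $o(1)$ to $|\D_{n_j}(f)|_0$, by the choice of the $k_j$. So this quantity is at least $3\epsilon-o(1)$ for even $j$, and at most $\epsilon+o(1)$ for odd $j$. This contradicts the weak convergence of $\D_n(f)$ and proves \eqref{eq:vhs}.

Now let $\Phi^{(k)}$ be $\Phi$ with its first $k$ coordinates set to zero. For $\epsilon>0$, the sets $A_k=\{\|\Phi^{(k)}\|>\epsilon\}$ decrease to $\emptyset$. Apply Proposition \ref{prop:factor} to the restriction of $\D_n$ to $A_k$. By \eqref{eq:vhs}, $\D_n(\Phi^{(k)}\mathbf 1_{A_k})\to0$ in probability as $k\to\infty$, uniformly in $n$. The norm of $\D_n(\Phi^{(k)}\mathbf 1_{\Omega\setminus A_k})$ is $\epsilon$ times a member of the family \eqref{eq:family}. As $\epsilon$ is arbitrary, $\D_n(\Phi^{(k)})\to0$ in probability uniformly in $n$. Together with finite-dimensional convergence, this proves the lemma.
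\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:div}]
By symmetry and uniqueness, $f_{P,P}-g_{P,P}$ and $f_{Q,Q}-g_{Q,Q}$ are constant. The first expansion follows from Assertion 1 of Theorem \ref{thm:dep}, applied to $(P_n,Q_n)$, $(P_n,P_n)$ and $(Q_n,Q_n)$.

Let $P=Q$, and write $\xi(x,y)-1=\langle a^0(x),b(y)\rangle$. As $\xi-1$ is doubly centered, we may assume $P(a^0)=P(b)=0$. By \eqref{eq:contract}, the map $a=\sum_{j\ge0}\cA^{2j}a^0$ is bounded, and $\kappa(x,y)=\langle a(x),b(y)\rangle$.

\emph{Step 1 - The linearized potentials.} We use the notation from the proof of Theorem \ref{thm:det}. Put $\alpha=H_n\xi$ and $\beta=G_n\xi$, which are $P$-centered, and
\[
\phi_0=-\sum_{j\ge0}\cA^{2j}(\alpha-\cA\beta),\qquad\psi_0=-\sum_{j\ge0}\cA^{2j}(\beta-\cA\alpha),\qquad w_0=\phi_0\oplus\psi_0 .
\]
Then $\phi_0+\cA\psi_0=-\alpha$ and $\psi_0+\cA\phi_0=-\beta$.

By \eqref{eq:contract} and \eqref{eq:lift}, each of $\alpha,\beta,\phi_0,\psi_0$ has the form $\langle\Phi(\cdot),Z_n\rangle$. Here $\Phi$ is a fixed bounded Borel map and $Z_n=(G_n(a^0),H_n(b))=\Op(\delta_n)$. Let $\gamma,\gamma'$ be two such functions. Applying \eqref{eq:lift} to tensor products of the fixed maps gives
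\begin{equation}\label{eq:small}
H_n(\gamma\gamma')=\Op(\delta_n^3),\qquad\sup_x|H_n(\xi(x,\cdot)\gamma)|=\Op(\delta_n^2),
\end{equation}
and likewise for $G_n$. Hence, uniformly in $x$,
\[
Q_n\big((\xi w_0)(x,\cdot)\big)=\phi_0(x)(1+\alpha(x))+\cA\psi_0(x)+H_n(\xi(x,\cdot)\psi_0)=-\alpha(x)+\Op(\delta_n^2).
\]
The same holds in the other variable. By \eqref{eq:defect}, the partial integrals of $\hat\xi-\xi-\xi w_0$ against $Q_n$ and against $P_n$ are uniformly $\Op(\delta_n^2)$.

\emph{Step 2 - The second order term.} The functions $\phi$ and $\psi$ are bounded by $\cK$, because $\phi(x)=Q_n(w(x,\cdot))$. By \eqref{eq:marg} and \eqref{eq:w}, uniformly in $x$,
\[
e^{-\phi(x)}=Q_n(\xi(x,\cdot)e^\psi)=1+\alpha(x)+O(\|w\|_n)=1+\Op(\delta_n),
\]
and similarly for $\psi$. Thus $\phi$ and $\psi$ are uniformly $\Op(\delta_n)$, and $\|\hat\xi-\xi-\xi w\|_\infty=\Op(\delta_n^2)$. Writing $\equiv$ for equality up to $\Op(\delta_n^3)$, we obtain
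\begin{align*}
2\cE_n&\equiv\mu_n\big((\hat\xi-\xi)w\big)\equiv\mu_n(\xi w_0w)\equiv\mu_n\big((\hat\xi-\xi)w_0\big)\\
&=-P_n(\alpha\phi_0)-Q_n(\beta\psi_0)\equiv-P(\alpha\phi_0+\beta\psi_0).
\end{align*}
These five steps use, in order, Taylor's formula, Step 1, the uniform bound just proved, \eqref{eq:defect} and \eqref{eq:small}.

By Fubini's theorem, $P(\alpha\,\cA^j\beta)=(G_n\otimes H_n)(\xi_{j+2})$, and similarly for the other pairings of $\alpha$ and $\beta$. Put $q(G)=\frac12\sum_{j\ge1}G^{\otimes2}(\xi_{2j}-1)$. Then \eqref{eq:E} becomes
\[
R_n(S)=-(G_n\otimes H_n)(\kappa)+q(G_n)+q(H_n)+\Op(\delta_n^3).
\]

\emph{Step 3 - Conclusion.} No independence was used, so this expansion also applies to $(P_n,P_n)$ and $(Q_n,Q_n)$. In $D(P_n,Q_n)$ the linear terms and the terms $q$ cancel. As $\kappa$ is symmetric, what remains is \eqref{eq:null}.

Finally, let $\D_n=\delta_n^{-1}(P_n-Q_n)$. Then $\delta_n^{-2}D(P_n,Q_n)=\frac12\langle\D_n(a),\D_n(b)\rangle+o_p(1)$. Lemma \ref{lem:hump}, applied to a multiple of $(a,b)$, and the continuous mapping theorem give the weak limit.
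\end{proof}

\end{document}
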